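# GLOBAL LINEAR CONVERGENCE OF BROYDEN'S METHOD IN HILBERT SPACE WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Griewank showed that Broyden's method with a derivative-free line search converges superlinearly from within any compact level set in $\mathbf R^n$ on which $g$ is injective and has a nonsingular Lipschitz Jacobian $G$. We add one test to the line search and prove global convergence in Hilbert space, at an R-linear rate whose constants do not involve the dimension. On the level set, $G$ must be bounded, uniformly invertible and uniformly continuous. The discrepancy $B_0-G(x)$ of the initial approximation need be neither small nor compact. Instead we require that $(1-\lambda)B_0+\lambda G(x)$ be uniformly Fredholm along some curve from $0$ to $1$ in the complex unit disc. This always holds in $\mathbf R^n$. With $B_0=I$ it holds whenever $G$ is uniformly positive, or self-adjoint of any signature. For linear problems with normal operators, the corresponding condition on the spectrum is sharp up to the scaling of $B_0$. Convergence is Q-superlinear if $G$ is Hölder continuous and the discrepancy at the root is compact.

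## 1. Introduction and assumptions

We consider the equation
$$g(x)=0\quad\text{with}\quad g:\mathcal D\subset\mathcal H\to\mathcal H,$$
where $\mathcal H$ is a real Hilbert space and $\mathcal D$ is open. The symbol $\|\cdot\|$ denotes the norm of vectors and operators, and we set $\|g(x)\|=\infty$ outside $\mathcal D$.

For $\mathcal H=\mathbf R^n$, Griewank [5] proved that Broyden's method and other fixed-scale secant methods converge globally and Q-superlinearly from an arbitrary matrix $B_0$. Li and Fukushima [12] obtained a similar theorem with a finite, nonmonotone line search. Both proofs use the Frobenius norm of the Jacobian error to show that most directions are eventually close to the Newton direction. That norm typically grows like $\sqrt n$, and in infinite dimensions the directions need never approach Newton's.

The Hilbert space theory of Sachs [15], Griewank [6], Kelley and Sachs [11] and Hwang and Kelley [9] is local. It needs a good starting point and an initial discrepancy that is small, at least modulo compact operators. Closeness assumptions also underlie the line search analysis for linear systems in [2] and the explicit rates in [13]. Jiang and Mokhtari [10] obtain an explicit dimension-free global rate for strongly monotone equations, but for an extragradient method whose matrices come from online learning rather than secant updates. We know of no such global result for Broyden's update.

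An extension of [5] to Hilbert spaces was anticipated at the end of that paper. For arbitrary $B_0$ it is false, as Section 4 shows. We establish it under the following assumptions on the level set $\Omega\equiv\{x:\|g(x)\|\le\|g(x_0)\|\}$ of some $x_0\in\mathcal D$.

– **(A1)** At every $x\in\Omega$ the Fréchet derivative $G(x)$ exists and is invertible, with
$$0<\sigma_0\le\|G(x)^{-1}\|^{-1}\le\|G(x)\|\le\sigma_1 .$$

– **(A2)** There are $\rho>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x\in\Omega$ and $\|z-x\|\le\rho$, we have $z\in\mathcal D$, $G(z)$ exists, and $\|G(z)-G(x)\|\le\omega(\|z-x\|)$. By reducing $\rho$ we arrange that $\omega(\rho)\le\sigma_0/2$.

– **(A3)** We have $\|B_0\|\le b$. There are $\mu>0$, an integer $m\ge0$ and a curve $\Gamma\subset\mathbf C$ from $0$ to $1$, lying in the open unit disc except for its end point, with the following property. For all $x\in\Omega$ and $\lambda\in\Gamma$,
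$$\|[(1-\lambda)B_0+\lambda G(x)]v\|\ge\mu\|v\| \tag{1.1}$$
on a closed subspace of codimension at most $m$ in the complexification of $\mathcal H$. The subspace may depend on $x$ and $\lambda$.

Neither compactness of $\Omega$ nor injectivity of $g$ is required. The hypotheses of [5] imply (A1) and (A2) with linear $\omega$, and in $\mathbf R^n$ every $B_0$ satisfies (A3) with $m=n$.

**LEMMA 1.** *If $x\in\Omega$, $\|u\|=1$ and $0<t\le\rho$, then $y=[g(x+tu)-g(x)]/t$ satisfies*
$$\|y-G(x)u\|\le\omega(t),\qquad \sigma_0/2\le\|y\|\le2\sigma_1. \tag{1.2}$$
*Under (A3), every finite rank perturbation of $B_0$ is invertible or has a nonzero null vector.*

PROOF. Integration of $G$ along the segment gives (1.2). The operators in (1.1) are semi-Fredholm, so their index is constant along $\Gamma$, and it vanishes at $\lambda=1$. Hence $B_0$ and its finite rank perturbations are Fredholm of index zero. ∎

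With $g_k\equiv g(x_k)$ and $G_k\equiv G(x_k)$, the iteration has the same form as in [5].

- (i) Set $k=0$.
- (ii) Stop if $g_k=0$. Otherwise find $s_k\ne0$ with $B_ks_k=-g_k$ or $B_ks_k=0$, and put $u_k=s_k/\|s_k\|$.
- (iii) Let the line search of Section 2 select a length $t_k>0$ and either $x_{k+1}=x_k+t_ku_k$ or $x_{k+1}=x_k$.
- (iv) With $y_k=[g(x_k+t_ku_k)-g_k]/t_k$, apply Broyden's update
$$B_{k+1}=B_k+(y_k-B_ku_k)u_k^*. \tag{1.3}$$
- (v) Increase $k$ by one and return to (ii).

Step (ii) is always possible by Lemma 1. If the iteration stops, we continue the sequence $x_k$ as a constant.

**MAIN THEOREM.** *Suppose (A1)–(A3) hold, and let $\epsilon\in(0,\frac12)$ and $\beta>0$ be the parameters of the line search. Then the $x_k$ converge to a root $x_*$, and*
$$\|g_k\|\le q^k\|g_0\|\quad\text{for all }k\ge K. \tag{1.4}$$
*Here $q<1$ depends only on $\sigma_0,\sigma_1,b,\Gamma,\mu,\epsilon$, and $K$ depends only on these and on $m,\rho,\omega,\beta,\|g_0\|$.*

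*If $B_0-G(x_*)$ is compact, the convergence is R-superlinear. If moreover $\omega(t)=O(t^\alpha)$ for some $\alpha>0$, it is Q-superlinear, and the full step $s_k$ is eventually always taken.*

In $\mathbf R^n$ the same convergence statements hold for all fixed-scale updates, though without the claims on the dependence of $q$ and $K$ (Corollary 6). Thus the conclusion of [5] is retained. For Broyden's update, (1.4) is also new in $\mathbf R^n$, since it holds uniformly in $n$ when the other constants are fixed.

The proof has six stages.

- (a) The line search enforces $\sum(k+1)\|x_{k+1}-x_k\|^2<\infty$, so the Jacobian changes little over long stretches of the iteration.
- (b) On such stretches the mean of $\|B_ku_k\|^2$ is bounded away from zero.
- (c) Hence, unless the residual is already falling quickly, a fixed proportion of the $u_k$ are directions of uniform descent.
- (d) This yields (1.4).
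- (e) If the discrepancy at $x_*$ is compact, then $\delta_k\equiv\|(B_k-G(x_*))u_k\|$ tends to zero in the mean, or pointwise for Hölder $G$.
- (f) Superlinear convergence follows.

Section 2 treats (a), (d) and (f), and Section 3 treats (b), (c) and (e). The main new ingredient is (b). Section 4 examines (A3), and Section 5 contains a summary.

## 2. A finite derivative-free line search

We call a length $t>0$ *acceptable* if $g^+=g(x_k+tu_k)$ satisfies
$$\|g_k\|^2-\|g^+\|^2\ge2\epsilon\|g_k-g^+\|^2, \tag{2.1}$$
$$\|g_k\|-\|g^+\|\ge\beta(k+1)t^2. \tag{2.2}$$
The first test is Griewank's. The second uses the quadratic penalty of [12], but with a growing weight.

The search starts from $t=\min\{\|s_k\|,(k+1)\|g_k\|\}$. If $t$ is acceptable, it returns $t_k=t$ and $x_{k+1}=x_k+tu_k$. If $t$ is not acceptable but
$$t\le\|g_k\|/(k+1)^2\quad\text{and}\quad\|g^+\|\le2\|g_k\|, \tag{2.3}$$
it returns $t_k=t$ and the *null step* $x_{k+1}=x_k$. Otherwise it halves $t$ and repeats.

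By continuity the search is finite, and all iterates lie in $\Omega$. For large $k$ the first condition in (2.3) implies the second by (1.2), so at most $2+3\log_2(k+1)$ trials are made.

Put $h_k=\|x_{k+1}-x_k\|$ and $\chi_k=\|g_{k+1}-g_k\|/\|g_k\|$. The two tests give
$$\beta(k+1)h_k^2\le\|g_k\|-\|g_{k+1}\|,\qquad \|g_l\|\le\|g_0\|\exp\Big(-\epsilon\sum_{k<l}\chi_k^2\Big). \tag{2.4}$$
Moreover $t_k\le(k+1)\|g_k\|$ and
$$t_k\le\tau_k\equiv\max\big\{[\|g_0\|/(\beta(k+1))]^{1/2},\ \|g_0\|/(k+1)^2\big\}.$$
The error $\|y_k-G_ku_k\|$ never exceeds $\sigma_1+3\|g_0\|/\rho$, and it is at most $\omega(\tau_k)$ once $\tau_k\le\rho$. Therefore
$$\frac1l\sum_{k<l}\|y_k-G_ku_k\|^2\to0 \tag{2.5}$$
at a rate determined by $\sigma_1,\rho,\omega,\beta$ and $\|g_0\|$.

Let $v_k=g_k/\|g_k\|$, so that $\|v_{k+1}-v_k\|\le2\chi_k$. For $c\in(0,1]$, call the index $k$ *$c$-useful* if
$$\|s_k\|\ge c\|g_k\|\quad\text{and}\quad\langle v_k,G_ku_k\rangle\le-c.$$
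For global convergence we need only the following property of the directions.

**(P)** There are $c\in(0,1]$ and $l_0$ such that, whenever $l\ge l_0$, $g_l\neq0$ and
$$\sum_{k<l}\|G_k-G_l\|^2\le cl,\qquad\sum_{k<l}\|v_{k+1}-v_k\|^2\le cl, \tag{2.6}$$
at least $cl$ of the indices $k<l$ are $c$-useful.

**THEOREM 2.** *Stages (a) and (d).*

*Assume (A1) and (A2), and apply the line search to any directions with property (P). Then (1.4) holds with $q<1$ depending only on $c,\epsilon,\sigma_0,\sigma_1$, and with $K$ depending only on these and on $l_0,\rho,\omega,\beta,\|g_0\|$. The iterates converge to a root $x_*$, and for large $k$*
$$\tfrac12\sigma_0\|x_k-x_*\|\le\|g_k\|\le2\sigma_1\|x_k-x_*\|. \tag{2.7}$$

PROOF. We first estimate the progress at a useful index. Put
$$t_k^*=\min\Big\{\frac{c\|g_k\|}{8\sigma_1^2},\ \frac{c}{4\beta(k+1)}\Big\}.$$
There is $k_1$, depending only on the listed constants, such that for $k\ge k_1$
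$$\tau_k\le\rho,\qquad \|g_k\|/(k+1)^2\le t_k^*\le\rho,\qquad\omega(t_k^*)\le c/2 .$$
Let $k\ge k_1$ be useful and let $t\le t_k^*$. By (1.2), the quotient $y=(g^+-g_k)/t$ satisfies $\langle v_k,y\rangle\le-c/2$ and $\|y\|\le2\sigma_1$. Hence
$$\|g_k\|^2-\|g^+\|^2\ge ct\|g_k\|-4\sigma_1^2t^2\ge\tfrac12ct\|g_k\|\ge4\sigma_1^2t^2\ge\|g_k-g^+\|^2 .$$
This gives (2.1). It also gives $\|g_k\|-\|g^+\|\ge ct/4\ge\beta(k+1)t^2$, which is (2.2).

Thus every $t\le t_k^*$ is acceptable. No null step occurs, and $t_k\ge\min\{c\|g_k\|,t_k^*/2\}$. By (2.4) and (1.2), every useful $k\ge k_1$ therefore satisfies
$$\|g_k\|-\|g_{k+1}\|\ge\frac{c_1}{k+1}\qquad\text{or}\qquad\chi_k\ge c_2, \tag{2.8}$$
where $c_1=c^2/(64\beta)$ and $c_2=\frac12\sigma_0c\min\{1,1/(16\sigma_1^2)\}$.

Now set $\nu=\frac c4\min\{1,c_2^2\}$ and $q=e^{-\epsilon\nu}$. Fix an integer $p\ge\max\{4,8\sigma_1^2\}/c$, and then $\eta>0$ so small that
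$$\eta\le cc_1/4,\qquad (p\eta/\beta)^{1/2}\le\rho,\qquad\omega\big((p\eta/\beta)^{1/2}\big)^2\le c/2 .$$
Choose an integer $L\ge\max\{1,l_0,pk_1\}$ with $q^L\|g_0\|\le\eta$. Call $l$ *quiet* if $\|g_j\|-\|g_l\|\le\eta$ for $j=\lfloor l/p\rfloor$. We claim that
$$\|g_l\|\le q^l\|g_0\|\quad\text{for every quiet }l\ge L. \tag{2.9}$$

Suppose this fails for some $l$. Then $\sum_{k<l}\chi_k^2<\nu l$ by (2.4), which gives the second condition in (2.6). For $j\le k<l$, the Cauchy–Schwarz inequality, used as in Fejér's Tauberian theorem, gives
$$\|x_k-x_l\|^2\le\sum_{i=j}^{l-1}(i+1)h_i^2\ \sum_{i=j}^{l-1}\frac1{i+1}\le\frac\eta\beta\cdot\frac l{j+1}\le\frac{p\eta}\beta .$$
Consequently $\sum_{k<l}\|G_k-G_l\|^2\le4\sigma_1^2j+cl/2\le cl$. By (P), at least $cl$ indices below $l$ are useful.

On the other hand, there are only $j\le cl/4$ indices below $j$. Among those in $[j,l)$, at most $\eta l/c_1\le cl/4$ satisfy the first alternative of (2.8), and at most $\nu l/c_2^2\le cl/4$ satisfy the second. The total is at most $3cl/4$, a contradiction which proves (2.9).

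Take an integer $i_0>\|g_0\|/\eta$. The total reduction of the residual is at most $\|g_0\|$, so one of $pL,p^2L,\dots,p^{i_0}L$ is quiet. By (2.9) the residual norm there is at most $\eta$. Hence every $l\ge K\equiv p^{i_0+1}L$ is quiet, and (1.4) follows.

Finally, the steps $h_k\le(k+1)\|g_k\|$ are summable. The limit $x_*$ lies in $\mathcal D$ by (A2) and is a root. Applying (1.2) at $x_*$ gives (2.7). ∎

The next result adapts the Dennis–Moré argument [1] and its averaged form in [5]. We write $G_*=G(x_*)$.

**COROLLARY 3.** *Stage (f).*

*In Theorem 2 let the $s_k$ be chosen as in (ii), and suppose the iteration does not stop. If $l^{-1}\sum_{k<l}\delta_k^2\to0$, the convergence is R-superlinear. If $\delta_k\to0$, it is Q-superlinear and $x_{k+1}=x_k+s_k$ for all large $k$.*

PROOF. Fix $0<\theta\le(1-2\epsilon)/(1+2\epsilon)$ and consider large $k$ with $\delta_k\le\sigma_0\theta/4$. Then $\|B_ku_k\|\ge\sigma_0/2$, so $B_ks_k=-g_k$ and $\|s_k\|\le2\|g_k\|/\sigma_0$. The first trial is therefore the full step, and
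$$\|g(x_k+s_k)\|\le\big[\delta_k+\|G_k-G_*\|+\omega(\|s_k\|)\big]\|s_k\|\le\theta\|g_k\| .$$
This implies (2.1) by the bound on $\theta$, and (2.2) because $(k+1)\|g_k\|\to0$. So the full step is accepted.

Under the first hypothesis these indices have density one. Since the residual never increases, $\limsup\|g_l\|^{1/l}\le\theta$. Under the second hypothesis they include all large $k$. As $\theta$ can be arbitrarily small, both assertions follow from (2.7). ∎

## 3. Asymptotic properties of Broyden updates

To begin with, let $u_0,\dots,u_{l-1}$ be arbitrary unit vectors and $y_0,\dots,y_{l-1}$ arbitrary vectors, and define $B_k$ by (1.3). Let $G$ be a fixed operator and put $\Delta=G-B_0$. Denote by
$$U,\ F,\ E,\ R:\ \mathbf R^l\to\mathcal H$$
the operators whose $k$th columns are $u_k$, $B_ku_k$, $y_k-Gu_k$ and $y_k-B_ku_k$ respectively. We write $|\cdot|$ for the Hilbert–Schmidt norm.

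Let $N$ be the strictly upper triangular part of the Gram matrix, so that $U^*U=I+N+N^*$, and set
$$W=U(I+N)^{-1},\qquad A=N(I+N)^{-1}=I-(I+N)^{-1}.$$
The matrix $A$ is strictly upper triangular. Since $U^*U+N^*N=(I+N)^*(I+N)$, we have
$$W^*W+A^*A=I, \tag{3.1}$$
so $W$ and $A$ are contractions. The columns $w_k$ of $W$ do not depend on $l$.

The secant equations $y_k=B_{k+1}u_k$ read $GU+E=B_0U+R(I+N)$. Hence $R=\Delta W+E(I-A)$, and $F=GU+E-R$ becomes
$$F=GU-\Delta W+EA. \tag{3.2}$$

These identities have well-known relatives. The $w_k$ are the auxiliary vectors of the Kaczmarz algorithm [7], and their weak convergence to zero underlies the weak superlinear convergence studied in [9, 15]. The bound $|EA|\le|E|$ is a form of the robustness of the normalised LMS filter [8].

The $\Delta w_k$ tend to zero weakly even when $\Delta$ is large and noncompact. By itself this does not produce descent, because $B_ku_k$ might be small as well. The following inequality excludes that possibility.

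**THEOREM 4.** *Stage (b).*

*There is $\kappa>0$, depending only on $\sigma_0,\sigma_1,b,\Gamma,\mu$, with the following property. If $G$ and $B_0$ satisfy the conditions imposed on $G(x)$ and $B_0$ in (A1) and (A3), then for all $l$, $u_k$ and $y_k$*
$$\sum_{k<l}\|B_ku_k\|^2+\sum_{k<l}\|y_k-Gu_k\|^2+m\ \ge\ \kappa l. \tag{3.3}$$

PROOF. Put $d=\sigma_1+b\ge\|\Delta\|$. Fix $\lambda_0\in(0,1)$ so close to $1$ that
$$1-\lambda_0\le\frac{\sigma_0}{2d},\qquad a\equiv\frac{\lambda_0}{1-\lambda_0}\ge1+\frac{d^2}{\sigma_0^2}.$$
On the disc $|\lambda-1|\le\sigma_0/(2d)$, the operator $B_0+\lambda\Delta$ is bounded below by $\sigma_0/2$. Follow $\Gamma$ until it first meets this disc, and then go straight to $\lambda_0$. This gives a curve $\Gamma_0$ from $0$ to $\lambda_0$ in the open unit disc, on which (1.1) holds with $\mu_0=\min\{\mu,\sigma_0/2\}$.

Suppose that no $\kappa$ exists. Then there is a sequence of instances, of lengths $l=l_i$, along which $|F|^2+|E|^2+m=o(l)$. We usually suppress the index $i$. By (3.2),
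$$T\equiv GU-\Delta W=F-EA\quad\text{satisfies}\quad|T|^2=o(l).$$

Consider the Banach algebra of norm bounded sequences $X=(X_i)$ of complex $l_i\times l_i$ matrices. The sequences with $|X_i|^2=o(l_i)$ form a closed two-sided ideal $\mathcal N$. In the quotient algebra the class $[X]$ satisfies
$$\|[X]\|\ge\limsup_i\,|X_i|/\sqrt{l_i}. \tag{3.4}$$
Let $\mathcal T$ be the closure of the set of classes of upper triangular sequences. It is a closed subalgebra containing the identity. We shall show that $[A]$ has an inverse in $\mathcal T$, which is incompatible with its zero diagonal.

*Step 1: $[A]-\lambda$ is invertible for every $\lambda\in\Gamma_0$.* Since $U(I-A)=W$, we have $T(I-A)=B_0W+\Delta WA$, and therefore
$$(B_0+\lambda\Delta)W=T(I-A)-\Delta W(A-\lambda).$$
Let $t=\mu_0(1-|\lambda|)/2$. At most $4|T|^2/t^2$ singular values of $T(I-A)$ exceed $t$. So there is a subspace of $\mathbf C^l$, of codimension at most $m+4|T|^2/t^2=o(l)$, on which $\|T(I-A)\xi\|\le t\|\xi\|$ and (1.1) applies to $W\xi$. On this subspace
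$$\mu_0\|W\xi\|\le t\|\xi\|+d\|(A-\lambda)\xi\| .$$
By (3.1) we also have
$$\|\xi\|\le\|W\xi\|+\|A\xi\|\le\|W\xi\|+|\lambda|\|\xi\|+\|(A-\lambda)\xi\| .$$
Together these give
$$\tfrac12(1-|\lambda|)\|\xi\|\le(1+d/\mu_0)\|(A-\lambda)\xi\| .$$
Thus all but $o(l)$ singular values of $A-\lambda$ are at least a fixed positive number. Raising the others to this number changes $A-\lambda$ by an element of $\mathcal N$, and produces a sequence with bounded inverses.

*Step 2: the inverse of $[A]-\lambda_0$ lies in $\mathcal T$.* Put $\Phi=2\sigma_0^{-2}T^*T$, so that $\operatorname{tr}\Phi=o(l)$. From $U=G^{-1}(\Delta W+T)$ we obtain, in the semidefinite order,
$$N+N^*\le U^*U\le2(a-1)I+\Phi .$$
Let $V$ be the real upper triangular matrix with $V+V^*=\Phi$, and put $X=aI-N+V$. Then $X+X^*\ge2I$, so $X^{-1}$ is an upper triangular contraction. Hence
$$Z=(1+a)\big[I-(1+a)X^{-1}\big]$$
is upper triangular and uniformly bounded. We have
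$$A-\lambda_0=(1+a)^{-1}(I-A)(N-a),\qquad (N-a)X^{-1}=VX^{-1}-I,$$
and $(I-A)(I+N)=I$. Multiplying out gives
$$(A-\lambda_0)Z=I-S,\qquad S=(1+a)(I-A)VX^{-1}.$$
The sequence $S$ is bounded because $A$ and $Z$ are.

It remains to show that $S\in\mathcal N$. For this we use a crude form of Matsaev's estimate for triangular truncation [4]. Since $V+V^*\ge0$ and $V$ is triangular,
$$\det(I+V^*V)\le\det(I+V)^2=\prod_k(1+\Phi_{kk}/2)^2\le e^{\operatorname{tr}\Phi}.$$
For each fixed $t>0$, therefore, at most $\operatorname{tr}\Phi/\log(1+t^2)=o(l)$ singular values of $V$ exceed $t$. So all but $o(l)$ singular values of the bounded sequence $S$ are at most $2(1+a)t$, and $\limsup|S|^2/l\le4(1+a)^2t^2$. Letting $t\to0$ gives $S\in\mathcal N$. Hence $([A]-\lambda_0)^{-1}=[Z]\in\mathcal T$.

*Step 3: continuation.* Consider the set of $\lambda\in\Gamma_0$ for which $([A]-\lambda)^{-1}\in\mathcal T$. It is closed by continuity of the resolvent, and open in $\Gamma_0$ by the Neumann series. It contains $\lambda_0$, and so it also contains $0$.

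Consequently there is a bounded upper triangular sequence $Y$ with $\|[I-AY]\|<1$. But every matrix $I-AY$ has unit diagonal, so (3.4) gives $\|[I-AY]\|\ge1$. This contradiction proves the theorem. ∎

For strongly monotone problems a trace argument gives an explicit constant. Let $B_0=bI$ with $b>0$, and let $\langle Gv,v\rangle\ge\mu\|v\|^2$ for all $v$. Then $T=GWN+bW$. For real $\xi$ and $z=WN\xi$ it follows that
$$2b\langle W\xi,z\rangle\le\|T\xi\|^2/\mu-\mu\|z\|^2,\qquad b\|U\xi\|\le d\|z\|+\|T\xi\| .$$
With $\eta=\mu b/(2d^2)\le1$ and $Q=W^*W+\eta I$, these inequalities yield
$$QN+N^*Q\le2T^*T/(\mu b)-\eta I .$$
Take the trace against $Q^{-1}$, using $\operatorname{tr}N=0$ and $\eta I\le Q\le2I$. This gives $|T|^2\ge\mu b\eta^2l/4$. So in this case (3.3) holds with $m=0$ and $\kappa=(\mu b)^3/(32d^4)$.

We now return to the iteration (i)–(v).

**COROLLARY 5.** *Stages (c) and (e).*

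*Under (A1)–(A3), property (P) holds with $c$ depending only on $\sigma_0,\sigma_1,b,\Gamma,\mu$, and with $l_0$ depending only on these and on $m,\rho,\omega,\beta,\|g_0\|$. Suppose the iteration does not stop and $B_0-G_*$ is compact. Then $l^{-1}\sum_{k<l}\delta_k^2\to0$. If also $\omega(t)=O(t^\alpha)$ with $\alpha>0$, then $\delta_k\to0$.*

PROOF. We shall choose an integer $p$ and then $c$, both depending only on $\kappa$ and $d=\sigma_1+b$. Assume (2.6) and take $G=G_l$ in (3.2). By (2.5) we can select $l_0\ge p$ so that $|E|^2\le3cl$ and $m\le cl$ for $l\ge l_0$.

Let $f_k=\|B_ku_k\|$ and $\theta=\sqrt\kappa/2$, and let $e_k$ be the $k$th column of $EA$. By (3.2), $f_k\le2d+\|e_k\|$. So the indices with $f_k>4d$ satisfy $f_k\le2\|e_k\|$, and they contribute at most $4|E|^2$ to $\sum f_k^2$. Those with $f_k<\theta$ contribute at most $\kappa l/4$. For $J=\{k<l:\theta\le f_k\le4d\}$, Theorem 4 now gives
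$$16d^2\,\#J\ge\tfrac34\kappa l-5|E|^2-m\ge\tfrac12\kappa l, \tag{3.5}$$
provided $c\le\kappa/64$.

Next, (3.2) shows that
$$(G_k-B_k)u_k=(G_k-G_l)u_k+\Delta w_k-e_k .$$
Divide the indices below $l$ into $\lceil l/p\rceil$ consecutive blocks of length at most $p$. For a block with first index $j$, summing over the block,
$$\sum_k\langle v_j,\Delta w_k\rangle^2\le\|W^*\Delta^*v_j\|^2\le d^2,$$
$$\sum_k\langle v_k-v_j,\Delta w_k\rangle^2\le d^2p^2\sum_k\|v_{k+1}-v_k\|^2 .$$
Adding over the blocks and using (2.6), we find
$$\sum_{k<l}\langle v_k,(G_k-B_k)u_k\rangle^2\le4l\,\big(4c+2d^2/p+d^2p^2c\big).$$
Choose $p$ large and then $c$ small, so that the right side is at most $\theta^2\kappa l/(256d^2)$. Then $|\langle v_k,(G_k-B_k)u_k\rangle|>\theta/2$ for at most $\kappa l/(64d^2)$ indices.

By (3.5), at least $\kappa l/(64d^2)$ members of $J$ remain. For them $s_k$ is not a null vector, so $B_ku_k=-f_kv_k$ and $f_k=\|g_k\|/\|s_k\|$. Hence
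$$\langle v_k,G_ku_k\rangle\le-\theta/2,\qquad\|s_k\|\ge\|g_k\|/(4d).$$
This proves (P), if in addition $c\le\min\{1,\theta/2,1/(4d),\kappa/(64d^2)\}$.

Theorem 2 now applies. Taking $G=G_*$ in (3.2), we get for every $l$
$$\sum_{k<l}\|(B_k-G_*)u_k+\Delta w_k\|^2\le\sum_{k<l}\|y_k-G_*u_k\|^2 .$$
By (3.1) the $w_k$ tend weakly to zero, so $\Delta w_k\to0$ when $\Delta$ is compact. For large $k$,
$$\|y_k-G_*u_k\|\le\omega(t_k)+\omega(\|x_k-x_*\|),$$
and both arguments of $\omega$ decay at least geometrically. The sum on the right is therefore $o(l)$, and it is bounded in the Hölder case. Both assertions follow. ∎

Theorem 2 and Corollaries 3 and 5 together prove the Main Theorem.

In $\mathbf R^n$, formula (1.3) may be replaced by any *fixed-scale* update [3, 5]. Let $\mathcal B$ be a subspace of $\mathbf R^{n\times n}$ containing all Jacobians of $g$, and let $|\cdot|_\circ$ be a fixed inner product norm on $\mathbf R^{n\times n}$. Then $B_{k+1}$ is the matrix nearest to $B_k$ in $\{B\in\mathcal B:Bu_k=y_k\}$. If this set is empty, we put $B_{k+1}=B_k$.

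**COROLLARY 6.** *Let $\mathcal H=\mathbf R^n$ and assume (A1) and (A2). For every $B_0$ and every fixed-scale update, the iteration stops at a root or converges R-superlinearly to one. The convergence is Q-superlinear if $\omega(t)=O(t^\alpha)$ with $\alpha>0$.*

PROOF. For all $k$ from some $k_2$ on, we have $t_k\le\rho$ and $B_k\in\mathcal B$. The mean Jacobian $M_k\in\mathcal B$ on the segment from $x_k$ to $x_k+t_ku_k$ then satisfies $M_ku_k=y_k$ and $\|M_k-G_k\|\le\omega(t_k)$.

Let $\Pi_k$ be the orthogonal projection of $\mathcal B$ with kernel $\{B\in\mathcal B:Bu_k=0\}$. For $G=G(x)$ with $x\in\Omega$,
$$B_{k+1}-G=(I-\Pi_k)(B_k-G)+\Pi_k(M_k-G).$$
By Pythagoras' theorem and summation over $k_2\le k<l$,
$$\sum|\Pi_k(B_k-G)|_\circ^2\le|B_{k_2}-G|_\circ^2+\sum|M_k-G|_\circ^2 .$$
Since $(B_k-G)u_k=[\Pi_k(B_k-G)]u_k$, there is $C$, independent of $l$ and $x$, with
$$\sum_{k<l}\|(B_k-G)u_k\|^2\le C\Big(1+\sum_{k_2\le k<l}\|M_k-G\|^2\Big). \tag{3.6}$$

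Take $G=G_l$ and assume (2.6) with $c$ small and $l$ large. Then (3.6) shows that $\|(B_k-G_k)u_k\|\le\sigma_0/4$ for at least half of the indices $k<l$. For these, $B_ks_k=-g_k$, $\|s_k\|\ge\|g_k\|/(2\sigma_1)$ and $\langle v_k,G_ku_k\rangle\le-\sigma_0/2$. So (P) holds and Theorem 2 applies. With $G=G_*$, inequality (3.6) then supplies the hypotheses of Corollary 3. ∎

## 4. Scope and sharpness of the homotopy condition

Given (A1) and a bounded $B_0$, condition (A3) holds in each of the following situations.

– *Gårding inequality.* Suppose $\langle B_0v,v\rangle\ge\mu\|v\|^2$ for all $v$, and $\langle G(x)v,v\rangle\ge\mu\|v\|^2$ on a closed subspace of codimension at most $m$. Then $\Gamma=[0,1]$ will do. In particular, every strongly monotone equation satisfying (A1) and (A2) is covered with $m=0$ and $B_0=bI$, whatever the value of $b>0$.

– *Self-adjoint derivatives.* Suppose that each $G(x)$ is self-adjoint, possibly indefinite, and that $\langle B_0v,v\rangle\ge\mu_1\|v\|^2$ with $\mu_1>0$. On the semicircle $\lambda=e^{-i\varphi}\cos\varphi$, $0\le\varphi\le\pi/2$, the operator in (1.1) equals
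$$e^{-i\varphi}\big[\cos\varphi\,G(x)+i\sin\varphi\,B_0\big].$$
It is bounded below by $\mu_1\sin\varphi$, as one sees from the imaginary part of the quadratic form of the bracket. It is also bounded below by $\sigma_0\cos\varphi-b\sin\varphi$. Hence (A3) holds with $m=0$.

– *Collectively compact discrepancy.* Suppose the operators $G(x)-B_0$ map the unit ball into one compact set. Then each has norm at most $\sigma_0/2$ on a subspace of bounded codimension, and $\Gamma=[0,1]$ will do.

Some such condition is needed. The following result rests on the classical obstruction to Krylov methods; see Nevanlinna [14].

**PROPOSITION 7.** *Let $\Sigma\subset\mathbf C\setminus\{0\}$ be compact, nonempty and symmetric about the real axis. Consider the problems $g(x)=Gx-f$ in which $G$ is normal with spectrum in $\Sigma$, and let $B_0=bI$ with $b>0$.*

1. *If $0$ lies in the unbounded component of $\mathbf C\setminus\Sigma$, then for all sufficiently small $b$, conditions (A1)–(A3) hold for all these problems, with $m=0$.*
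2. *Otherwise there are such a problem and a point $x_0$ for which $\|g_k\|\ge\|g_0\|>0$ for all $k$, whatever $b$ and the step lengths may be.*

PROOF. In case 1, only (A3) needs proof. Take $r>0$ with $|\zeta|>r$ on $\Sigma$. Let $\zeta$ run from $0$ along the real axis to $-r$, and then to infinity within $\{|\zeta|\ge r\}\setminus\Sigma$. For $b<r/2$ we have $|\zeta-b|>b$ except at $\zeta=0$. So $\lambda=b/(b-\zeta)$ traces an admissible curve $\Gamma$ in reverse.

For $\zeta'\in\Sigma$ and $\lambda\ne0$ we have $(1-\lambda)b+\lambda\zeta'=\lambda(\zeta'-\zeta)\ne0$, and at $\lambda=0$ the left side equals $b$. Compactness of $\Gamma\times\Sigma$ and normality of $G$ give (1.1).

In case 2, the maximum principle gives $|P(0)|\le\max_\Sigma|P|$ for all polynomials $P$. By the Hahn–Banach and Riesz theorems there is a probability measure $\nu$ on $\Sigma$ with $\int P\,d\nu=P(0)$. Averaging with its reflection makes $\nu$ symmetric. Let $\mathcal H$ consist of the $\phi\in L^2(\nu)$ with $\phi(\bar\zeta)=\overline{\phi(\zeta)}$. Let $G$ be multiplication by $\zeta$, and take $f=1$ and $x_0=0$.

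Since $bs_k=B_ks_k-(B_k-B_0)s_k$, induction shows that $x_k$, $s_k$ and the range of $B_k-B_0$ consist of polynomials. Moreover $g_k=\zeta x_k-1$ has degree at most $k$. Hence $\int g_k\,d\nu=-1$, and $\|g_k\|\ge1=\|g_0\|$. ∎

The same construction gives two further limits on what can be proved.

If $\nu$ is uniform on the $n$th roots of unity, then $\mathcal H$ has dimension $n$ and $\|g_k\|\ge\|g_0\|$ for all $k<n$. So (A1) and (A2) alone admit no dimension-free bound.

If $\nu$ is uniform on the circle $|\zeta-1|=\theta<1$, the problem is strongly monotone. Expanding $g_k$ in powers of $(\zeta-1)/\theta$ and using $g_k(0)=-1$ gives $\|g_k\|\ge\theta^k\sqrt{1-\theta^2}$. So under (A1)–(A3) alone, no line search can achieve more than a linear rate.

## 5. Summary and discussion

Under (A1)–(A3), Broyden's method with a finite derivative-free line search converges globally in Hilbert space, at a linear rate with dimension-free constants. It needs no restarts and no safeguards on the $B_k$. The directions need not approach the Newton direction. It is enough that their errors are weakly small, and that $B_ku_k$ is bounded away from zero for a fixed proportion of the iterations. Theorem 4 derives the latter from the triangular structure of the update and the Fredholm homotopy.

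Several questions remain open. We do not know whether the additional test (2.2) can be omitted. Proposition 7 establishes sharpness only up to the scaling of $B_0$; for a given scale we have not shown that $\Gamma$ must stay in the unit disc. The constant $\kappa$ is explicit only in the strongly monotone case with $B_0=bI$, and the bound on $K$ is very large. Finally, in infinite dimensions the argument is specific to Broyden's formula and does not cover symmetric or sparse updates.

## References

[1] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", *Math. Comp.* 28 (1974), 549–560.

[2] P. Deuflhard, R. Freund and A. Walter, "Fast secant methods for the iterative solution of large nonsymmetric linear systems", *Impact Comput. Sci. Engrg.* 2 (1990), 244–276.

[3] J. E. Dennis and H. F. Walker, "Convergence theorems for least-change secant update methods", *SIAM J. Numer. Anal.* 18 (1981), 949–987.

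[4] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (Amer. Math. Soc., Providence, 1970).

[5] A. Griewank, "The 'global' convergence of Broyden-like methods with a suitable line search", *J. Austral. Math. Soc. Ser. B* 28 (1986), 75–92.

[6] A. Griewank, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces", *SIAM J. Numer. Anal.* 24 (1987), 684–705.

[7] R. Haller and R. Szwarc, "Kaczmarz algorithm in Hilbert space", *Studia Math.* 169 (2005), 123–132.

[8] B. Hassibi, A. H. Sayed and T. Kailath, "$H^\infty$ optimality of the LMS algorithm", *IEEE Trans. Signal Process.* 44 (1996), 267–280.

[9] D. M. Hwang and C. T. Kelley, "Convergence of Broyden's method in Banach spaces", *SIAM J. Optim.* 2 (1992), 505–532.

[10] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence", arXiv:2410.02626 (2024).

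[11] C. T. Kelley and E. W. Sachs, "A new proof of superlinear convergence for Broyden's method in Hilbert space", *SIAM J. Optim.* 1 (1991), 146–150.

[12] D.-H. Li and M. Fukushima, "A derivative-free line search and global convergence of Broyden-like method for nonlinear equations", *Optim. Methods Softw.* 13 (2000), 181–201.

[13] D. Lin, H. Ye and Z. Zhang, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations", arXiv:2109.01974 (2021).

[14] O. Nevanlinna, *Convergence of Iterations for Linear Equations* (Birkhäuser, Basel, 1993).

[15] E. W. Sachs, "Broyden's method in Hilbert space", *Math. Programming* 35 (1986), 71–82.
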